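# Nearest-Neighbor Fluctuations under Dependent Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Statistics built from the nearest-neighbor graph are asymptotically normal for independent data. We ask how much strong mixing is needed for this to remain true, and find that the answer depends on the dimension. For data of intrinsic dimension $s$ with mixing coefficients $\alpha_m=O(m^{-\gamma})$, we prove a central limit theorem whenever $\gamma\ge s/4+\gamma_0$, where $\gamma_0$ is a universal constant. It needs neither stationarity nor joint densities, and it applies to the Kozachenko–Leonenko entropy estimator and the Azadkia–Chatterjee correlation. Conversely, for every $\gamma<(s+1)/4$ we construct a stationary sequence with uniform marginals whose nearest-neighbor radii have non-Gaussian fluctuations, polynomially larger than in the independent case. The critical mixing exponent is therefore $s/4+O(1)$. In particular, geometric mixing suffices in every dimension, while no single polynomial rate does.

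## 1 Introduction

Many nonparametric procedures aggregate information over the nearest-neighbor (NN) graph of a sample. Entropy estimators average the logarithms of the NN radii [17], and goodness-of-fit tests use their empirical distribution [6]. Two-sample tests [15], leave-one-out error estimates, and measures of dependence [2] compare the responses at neighboring points. Inference with these statistics rests on central limit theorems proved for independent observations.

Gao, Hou, and Lin [14] recently studied NN geometry under strong mixing. They showed that, under geometric mixing, the $k$-NN radius at a fixed query point keeps its usual order $(k/n)^{1/s}$, where $s$ is the intrinsic dimension. They left open the behavior of the estimators built from these radii. Such estimators involve all $n$ neighborhoods at once, around centers that belong to the sample. This leads to the following question:

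*How fast must dependence decay for nearest-neighbor statistics to be asymptotically normal?*

For stationary sums of bounded variables, $\sum_m\alpha_m<\infty$ is enough, whatever the dimension of the data [16]. One might expect the same for NN statistics, since each observation has a bounded influence on them. We show that this is false.

The reason is geometric. Strong mixing controls products of a past event and a future event, whereas being neighbors is decided by a sphere. A change in the joint law of two observations within relative distance $\varepsilon$ of that sphere can change their chance of being neighbors by a fraction $\varepsilon$. Product events see this change only at order about $\varepsilon^{s/2}$. A central limit theorem is sensitive to $\varepsilon=n^{-1/2}$, which suggests that $\alpha_n$ must be smaller than about $n^{-s/4}$. We prove that this is the right answer.

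**Our contributions.**

1. We bound the standard deviation of NN statistics by $n^{\max\{1/2,\,1-2\gamma/s\}+O(1/\gamma)}$.
2. We prove a *central limit theorem* for $\gamma\ge s/4+\gamma_0$. Apart from mixing, the assumptions concern only the one-point marginal law.
3. We show that the theorem *fails* for every $\gamma<(s+1)/4$, already for the empirical distribution of the radii.
4. We conclude that the *critical mixing exponent* is $s/4+O(1)$.

### 1.1 Related work

**Limit theory for nearest-neighbor statistics.** For independent samples, central limit theorems were proved by Bickel and Breiman [6], Chatterjee [10], and, on manifolds, Penrose and Yukich [24]. See [5] for entropy estimation and [13, 19] for the Azadkia–Chatterjee coefficients. The theory for dependent point processes [7, 11] assumes decay of dependence in *space*, which mixing in time does not provide. Arlotto and Steele [1] showed that ergodicity does not even preserve the law of large numbers for the traveling salesman tour. We know of no earlier central limit theorem for NN graph statistics under strong mixing alone, at any rate.

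**Tools for dependent data.** Under the stronger $\beta$-mixing condition, distant blocks can be coupled with independent copies [4]. No such coupling exists under $\alpha$-mixing. Bradley [8] gave a substitute that costs a factor $\sqrt N$ for variables with $N$ values, and $U$-statistics have been treated under continuity conditions on the kernel [12]. Our Lemma 3 is a form of Bradley's bound that is stable under products, in the spirit of the factorization norms of communication complexity [20]. Our martingale approximation uses the ideas of Maxwell and Woodroofe [21] and Peligrad and Utev [23]. The counterexample uses the Fourier decay of spherical shells, familiar from discrepancy theory [3].

## 2 Setup

Row $n$ of a triangular array consists of observations $Z_i=(X_i,Y_i)\in\mathbb R^d\times[0,1]$, $1\le i\le n$. We suppress the row index. All the $X_i$ have the same law $\mu$, with support $\mathcal X$. The marks $Y_i$ are arbitrary. Balls $B(x,r)$ are closed.

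**Triangular-array strong mixing.** For $\sigma$-fields $\mathcal A,\mathcal B$, let
$$\alpha(\mathcal A,\mathcal B)=\sup_{A\in\mathcal A,\,B\in\mathcal B}|\mathrm P(A\cap B)-\mathrm P(A)\mathrm P(B)|.$$
The coefficient $\alpha_m$ is the supremum of $\alpha(\sigma(Z_i:i\le t),\sigma(Z_i:i\ge t+m))$ over all rows and all $t$. Replacing $\alpha$ by the maximal correlation defines $\rho_m$, and $\alpha_m\le\rho_m/4$.

**Nearest-neighbor statistics.** Let $N_\ell(i)$ be the index of the $\ell$th nearest neighbor of $X_i$ among the other points, with ties broken by index. Put $R_{i,\ell}=\|X_i-X_{N_\ell(i)}\|$. For fixed $k$, an *NN statistic* is
$$H_n=\sum_{i=1}^n\sum_{\ell=1}^k f_{n,\ell}(Z_i,Z_{N_\ell(i)})\,u_{n,\ell}(R_{i,\ell}).\tag{1}$$
Here $f_{n,\ell}$ is measurable, bounded by $1$, and $1$-Lipschitz in its first argument. The function $u_{n,\ell}$ has bounded variation: $u_{n,\ell}(r)=\nu_{n,\ell}([r,\infty])$ for a signed measure $\nu_{n,\ell}$ on $[0,\infty]$ of total variation at most $1$. One example is the number of radii below a threshold $r_n$. Another is the number of leave-one-out errors of the 1-NN classifier with binary labels.

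**Asymptotic normality.** We call a sequence $T_n$ *asymptotically Gaussian* if, for some constants $c_n$ and $\sigma_n\ge0$, the Lévy distance between the law of $T_n-c_n$ and $\mathcal N(0,\sigma_n^2)$ tends to zero. This allows for variances that do not converge, as may happen in an array.

## 3 Main results

### 3.1 Assumptions

**Assumption 1 (Polynomial mixing).** $\alpha_m\le C_\alpha m^{-\gamma}$ for all $m\ge1$.

**Assumption 2 (Local mass of order $s$).** The set $\mathcal X$ is compact. There are $s\ge1$ and $c_\pm,r_0>0$ such that $c_-r^s\le\mu(B(x,r))\le c_+r^s$ for all $x\in\mathcal X$ and $0<r\le r_0$.

**Assumption 3 (Thin boundaries).** For $y,y'\in\mathcal X$ with $0<\|y-y'\|\le r\le r_0$, and for $0\le\delta,\tau\le r$, each of the sets
$$\{x:\ |\,\|x-y\|-\tau|\le\delta\},\qquad\{x\in B(y,r):\ \operatorname{dist}(x,\Pi(y,y'))\le\delta\}$$
has $\mu$-measure at most $c_+\delta r^{s-1}$. Here $\Pi(y,y')$ is the hyperplane bisecting $y$ and $y'$.

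Assumption 2 is the mass condition of [14], made uniform in $x$. Assumptions 2 and 3 hold for densities bounded above and below on an $s$-dimensional convex body. They also hold for such densities on a compact smooth $s$-dimensional submanifold without boundary, because short chords are nearly tangent.

### 3.2 Non-asymptotic upper bound

**Theorem 1 (Size of the fluctuations).** *Under Assumptions 1–3, every NN statistic satisfies*
$$\sqrt{\operatorname{Var}(H_n)}\le C\,n^{\max\{1/2,\ 1-2\gamma/s\}+100/\gamma}\log n\qquad(n>k),$$
*where $C$ depends only on $k,\mu,\gamma,C_\alpha$.*

Under geometric mixing every $\gamma$ is allowed, so the variance is at most $n^{1+o(1)}$.

### 3.3 Central limit theorem

**Theorem 2 (Asymptotic normality).** *There is a universal constant $\gamma_0$ with the following property. Suppose that Assumptions 1–3 hold with $\gamma\ge s/4+\gamma_0$. Then every NN statistic satisfies*
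$$\frac{H_n-\mathrm EH_n}{\sqrt{\operatorname{Var}(H_n)}}\ \xrightarrow{\ d\ }\ \mathcal N(0,1)$$
*along any subsequence on which $\operatorname{Var}(H_n)\ge n^{1-100/\gamma}$. Consequently, $H_n/\sqrt n$ is always asymptotically Gaussian, with $c_n=\mathrm EH_n/\sqrt n$ and $\sigma_n^2=\operatorname{Var}(H_n)/n$.*

The ambient dimension does not enter the condition on $\gamma$. The joint laws may be singular, as they are for overlapping windows of a time series.

### 3.4 Matching lower bound

**Theorem 3 (Failure below the threshold).** *Let $d\ge1$ and $0<\gamma<(d+1)/4$. There are $t>0$ and a strictly stationary sequence $(X_i)$, uniform on $[0,1]^d$, with $\alpha_m\le\rho_m=O(m^{-\gamma})$, such that*
$$T_n=\#\{i\le n:\ R_{i,1}\le tn^{-1/d}\}$$
*has the following behavior along a subsequence:*

1. $\sqrt{\operatorname{Var}(T_n)}\gtrsim n^{1-2\gamma/(d+1)}/\log n$.
2. *Every limit law of $(T_n-\mathrm ET_n)/\sqrt{\operatorname{Var}(T_n)}$ has variance one and compact support.*

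*Moreover, every pair $(X_i,X_{i'})$ with $i\ne i'$ has a density bounded by $2$.*

For $d\ge4$ one can take $\gamma>1$. Then all bounded sums $\sum_if(X_i)$ satisfy the central limit theorem, but the NN radii do not.

Let $\gamma_*(d)$ be the infimum of those $\gamma$ for which $H_n/\sqrt n$ is asymptotically Gaussian for every NN statistic and every array that satisfies Assumption 1 with $\mu$ uniform on $[0,1]^d$.

**Theorem 4 (Critical exponent).** *For every $d\ge1$,*
$$\frac{d+1}4\le\gamma_*(d)\le\frac d4+\gamma_0.$$

## 4 Applications

Up to an additive constant depending on $n$, the Kozachenko–Leonenko estimator is $\widehat h_n=(s/n)\sum_i\log R_{i,k}$. In the absence of ties, the Azadkia–Chatterjee correlation is
$$\xi_n=\frac{6n}{n^2-1}\sum_{i=1}^nF_n\big(\min\{Y_i,Y_{N_1(i)}\}\big)-\frac{2n+1}{n-1},$$
where $F_n$ is the empirical distribution function of the $Y_i$.

**Corollary 1.** *Assume the conditions of Theorem 2.*

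1. *If $\mathrm P(\|X_i-X_j\|\le r)\le Cr^c$ for some $c,C>0$ and all $i\ne j$, $r>0$, then $\sqrt n\,\widehat h_n$ is asymptotically Gaussian.*
2. *Suppose the rows come from one stationary sequence, $Y_1$ has a continuous law, and almost surely no two $X_i$ and no two $Y_i$ coincide. Then $\sqrt n\,\xi_n$ is asymptotically Gaussian.*

## 5 Discussions and limitations

**Dependence and dimension.** For one radius under geometric mixing, dependence affects only constants [14]. For fluctuations under polynomial mixing it affects the exponent. As $s,\gamma\to\infty$ at a fixed ratio, Theorems 1 and 3 show that the worst-case exponent of the standard deviation tends to $\max\{1/2,1-2\gamma/s\}$.

**The additive constant.** We determine the slope $1/4$ of the threshold, but not its exact value in a given dimension. The proof gives $\gamma_0=10^5$, which we have not tried to optimize. Its size is irrelevant under geometric mixing.

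**Centering and variance.** Theorem 2 uses the exact mean and variance. Estimating the variance and correcting the bias are separate problems. We also do not treat growing $k$ or unbounded supports.

## References

1. A. Arlotto and J. M. Steele. Beardwood–Halton–Hammersley theorem for stationary ergodic sequences: a counterexample. *Ann. Appl. Probab.* 26, 2016.
2. M. Azadkia and S. Chatterjee. A simple measure of conditional dependence. *Ann. Statist.* 49, 2021.
3. J. Beck. Irregularities of distribution I. *Acta Math.* 159, 1987.
4. H. Berbee. *Random Walks with Stationary Increments and Renewal Theory*. Mathematisch Centrum, 1979.
5. T. Berrett, R. Samworth, and M. Yuan. Efficient multivariate entropy estimation via $k$-nearest neighbour distances. *Ann. Statist.* 47, 2019.
6. P. Bickel and L. Breiman. Sums of functions of nearest neighbor distances, moment bounds, limit theorems and a goodness of fit test. *Ann. Probab.* 11, 1983.
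7. B. Błaszczyszyn, D. Yogeshwaran, and J. E. Yukich. Limit theory for geometric statistics of point processes having fast decay of correlations. *Ann. Probab.* 47, 2019.
8. R. Bradley. Approximation theorems for strongly mixing random variables. *Michigan Math. J.* 30, 1983.
9. R. Bradley. Basic properties of strong mixing conditions. *Probab. Surv.* 2, 2005.
10. S. Chatterjee. A new method of normal approximation. *Ann. Probab.* 36, 2008.
11. T. Cong, A. Xia, and J. E. Yukich. Quantitative CLTs for geometric statistics of dependent marked point processes. arXiv:2606.27898, 2026.
12. H. Dehling and M. Wendler. Central limit theorem and the bootstrap for $U$-statistics of strongly mixing data. *J. Multivariate Anal.* 101, 2010.
13. M. Gao, F. Han, and Q. Li. Limit theorems of Azadkia–Chatterjee's conditional graph correlation. arXiv:2606.15433, 2026.
14. Y. Gao, Y. Hou, and Z. Lin. Nearest-neighbor radii under dependent sampling. arXiv:2605.14343, 2026.
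15. N. Henze. A multivariate two-sample test based on the number of nearest neighbor type coincidences. *Ann. Statist.* 16, 1988.
16. I. A. Ibragimov. Some limit theorems for stationary processes. *Theory Probab. Appl.* 7, 1962.
17. L. Kozachenko and N. Leonenko. Sample estimate of the entropy of a random vector. *Probl. Inf. Transm.* 23, 1987.
18. E. Liebscher. Strong convergence of sums of $\alpha$-mixing random variables with applications to density estimation. *Stochastic Process. Appl.* 65, 1996.
19. Z. Lin and F. Han. Limit theorems of Chatterjee's rank correlation. arXiv:2204.08031, 2022.
20. N. Linial and A. Shraibman. Lower bounds in communication complexity based on factorization norms. *Random Structures Algorithms* 34, 2009.
21. M. Maxwell and M. Woodroofe. Central limit theorems for additive functionals of Markov chains. *Ann. Probab.* 28, 2000.
22. D. L. McLeish. Dependent central limit theorems and invariance principles. *Ann. Probab.* 2, 1974.
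23. M. Peligrad and S. Utev. A new maximal inequality and invariance principle for stationary sequences. *Ann. Probab.* 33, 2005.
24. M. Penrose and J. E. Yukich. Limit theory for point processes in manifolds. *Ann. Appl. Probab.* 23, 2013.
25. E. Rio. *Asymptotic Theory of Weakly Dependent Random Processes*. Springer, 2017.

## Appendix A. Proofs

We first localize the statistic. We then show that the cost of inserting one point can be computed as if the rest of the sample, at time distance $g$, were independent of it, with an error of about $g^{-2\gamma/s}$. When $2\gamma/s>1/2$, this yields a martingale approximation.

Throughout, $n$ is large. In Sections A.1–A.4, implied constants depend only on $k,\mu,\gamma,C_\alpha$. We use the following inequality of Rio and Liebscher.

**Lemma 1** ([18, Theorem 2.1]). *Let $\zeta_1,\dots,\zeta_n$ be centered, with $|\zeta_i|\le1$ and mixing coefficients $\alpha_m$. Suppose every sum of at most $m\le n$ consecutive terms has variance at most $\sigma^2$. For $x>4m$,*
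$$\mathrm P\Big(\Big|\sum_i\zeta_i\Big|>x\Big)\le4\exp\Big(-\frac{x^2}{64n\sigma^2/m+8xm/3}\Big)+\frac{4n}m\alpha_m.$$

### A.1 Localization

Since $|H_n|\le kn$, Theorem 1 is trivial for $\gamma<200$. Assume $\gamma\ge200$ and set
$$K=n^{20/\gamma},\qquad h=(K/n)^{1/s},\qquad\theta=\min\{2\gamma/s,\,3/4\}.$$
By Assumption 2, $\mathcal X$ has a $\delta$-net of size $O(\delta^{-s})$ for every $\delta\le r_0$.

A *configuration* is a family of points $z_i=(x_i,y_i)\in\mathcal X\times[0,1]$ indexed by a subset of $\{1,\dots,n\}$. Write
$$\Lambda(z)=1+\sup_{x\in\mathcal X}\#\{i:x_i\in B(x,20h)\}.$$
A random configuration is *admissible* if each of its locations has law $\mu$ and it satisfies Assumption 1. Subfamilies of a row are admissible. So is the concatenation of two independent admissible configurations when all indices of one precede those of the other.

**Lemma 2.** *There is a constant $C_1$ such that every admissible $W$ satisfies $\mathrm P(\Lambda(W)>C_1K)\lesssim n^{-8}$. In particular, $\|\Lambda(W)\|_6\lesssim K$. For a full row, $\mathrm P(\max_iR_{i,k}>h)\lesssim n^{-8}$.*

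*Proof.* Consider a ball of mass $p\asymp K/n$. Apply Lemma 1 to its centered indicators, putting zero at missing indices. Take $m=\lceil\sqrt K\rceil$, $\sigma^2=m^2p$, and $x=np/2$. The resulting bound is $4e^{-c\sqrt K}+O(nK^{-\gamma/2})\lesssim n^{-9}$. Now take a union bound over the $O(n)$ balls of radii $21h$ and $h/2$ centered at the points of an $h/2$-net. ∎

An *elementary statistic* of a configuration is a sum of scores
$$\sum_i\ \sum_{j\text{ among the }k'\text{ nearest neighbors of }i}f(z_i,z_j)\,\mathbf 1\{\|x_i-x_j\|\le r\},\tag{2}$$
with $k'\le k$ and $f$ as in (1). The $\ell$th-neighbor term of (1) is the difference of the sums over the first $\ell$ and the first $\ell-1$ neighbors. Hence $H_n$ is a signed mixture of elementary statistics, of total mass at most $2k$.

Replace $r$ by $r\wedge h$ throughout this mixture, and call the resulting function of a configuration $H$. Lemma 2 gives
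$$\|H_n-H(Z)\|_2\lesssim n^{-3}.\tag{3}$$

Let $\Delta_v(z)=H(z)-H(z\text{ without }v)$ be the *insertion cost* of $v$. It depends only on the points within distance $2h$ of $x_v$, and $|\Delta_v(z)|\lesssim\Lambda(z)$.

### A.2 Decoupling

For a function $F(u,w)$, let $\|F\|_*$ be the infimum of the total mass of $\nu$ over all measurable representations
$$F(u,w)=\int\phi_\omega(u)\,\psi_\omega(w)\,\nu(d\omega),\qquad|\phi_\omega|,|\psi_\omega|\le1.$$
This norm is submultiplicative. It does not increase when the two arguments are exchanged, or when part of one argument is integrated against a fixed probability law. For a random variable $V$, write $\overline F(u)=\mathrm EF(u,V)$.

**Lemma 3.**

1. *If $U$ is $\mathcal G$-measurable, then*
$$\big\|\mathrm E[F(U,V)\mid\mathcal G]-\overline F(U)\big\|_1\le4\,\alpha(\mathcal G,\sigma(V))\,\|F\|_*.$$
2. *If $F(u,w)=G(m(u),w)$, where $|G|\le1$ and $m$ takes $N$ values, then $\|F\|_*\lesssim\sqrt{N\log(2N)}$.*

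*Proof.* The first claim follows by integrating the standard bound $\|\mathrm E[\psi(V)\mid\mathcal G]-\mathrm E\psi(V)\|_1\le4\alpha(\mathcal G,\sigma(V))$, valid for $|\psi|\le1$.

For the second, put $G_w=(G(m,w))_{m\le N}$, so that $\|G_w\|\le\sqrt N$. If $g$ is a standard Gaussian vector in $\mathbb R^N$, then
$$G(m,w)=\sqrt{\pi/2}\;\mathrm E\big[g_m\,\|G_w\|\operatorname{sign}\langle g,G_w\rangle\big].$$
Thus $\|F\|_*\le\sqrt{\pi N/2}\;\mathrm E\max_m|g_m|$. ∎

The next lemma is the geometric core of the proof. A score involves many points, but only its center has to be located accurately in all $s$ coordinates.

**Lemma 4.** *Split a configuration into two parts $u,w$ with fixed disjoint index sets, and let $v$ be an index of $w$. For $1/n\le\varepsilon\le1/10$ there are functions $\widehat\Delta(u,w)$ and $\Theta(u,w)$ such that:*

1. *$|\Delta_v-\widehat\Delta|\le\Theta$ and $|\widehat\Delta|+\Theta\lesssim\Lambda(u)+\Lambda(w)$.*
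2. *$\|\widehat\Delta\|_*+\|\Theta\|_*\lesssim n^4\varepsilon^{-s/2}$.*
3. *If $U,V$ are independent and admissible, then $\|\overline\Theta(U)\|_2\lesssim K^4\varepsilon$ and $\mathrm E\,\Theta(U,V)^2\lesssim K^5\varepsilon$.*

*Proof.* By taking mixtures, it suffices to treat an elementary statistic (2) with $r\le h$. We write $k$ for $k'$ and put $\delta=\varepsilon h$.

*Step 1 (splitting a score).* Take the configuration with or without $v$, and fix an index $i$ in it. Call the part containing $i$ *own* and the other part *foreign*. List the other own points and the foreign points separately, by distance from $x_i$. Let the distances be $r_1\le r_2\le\cdots$ and $r'_1\le r'_2\le\cdots$, with value $\infty$ once a list is exhausted.

The $\ell$th point of one list is among the $k$ nearest neighbors exactly when it precedes the $(k+1-\ell)$th point of the other list. So the score of $i$ is a sum of $2k$ terms, one for each of the first $k$ points of each list. Attach the radius $\tau=r\wedge r_\ell$ to the $\ell$th own point, and $\tau=r\wedge r_{k+1-\ell}$ to the $\ell$th foreign point. Unless some foreign point lies at distance exactly $\tau$, the corresponding terms equal
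$$f(z_i,\ell\text{th own point})\,\mathbf 1\{r_\ell\le r\}\,\mathbf 1\{r'_{k+1-\ell}>\tau\}\quad\text{and}\quad f(z_i,\ell\text{th foreign point})\,\mathbf 1\{r'_\ell\le\tau\}.$$
Both expressions have the form
$$\phi(\text{own part})\;G(x_i,y_i,\tau;\ \text{foreign part}),\qquad|\phi|,|G|\le1.$$
The radius $\tau$ is determined by the own part, and $G$ involves only the foreign points in $B(x_i,\tau)$.

*Step 2 (rounding).* Inside $G$, replace $x_i$ by the closest point $\hat x$ of a $\delta$-net. Round $y_i$ down to a multiple of $\varepsilon$, and round $\tau$ down to a multiple $\hat\tau$ of $\delta$. The rounded triple takes $O(n\varepsilon^{-s-2})=O(n^3\varepsilon^{-s})$ values. By Lemma 3, the rounded term has norm $O(n^2\varepsilon^{-s/2})$.

Say that the term is *flagged* if either of the following holds:

- (a) Some foreign point $x'$ satisfies $|\,\|x'-\hat x\|-\hat\tau|\le2\delta$.
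- (b) Two foreign points $x'\ne x''$ in $B(\hat x,h)$ satisfy $\operatorname{dist}(\hat x,\Pi(x',x''))\le\delta$.

The indicator of a flag also has norm $O(n^2\varepsilon^{-s/2})$. For an unflagged term there is no tie at distance $\tau$. The balls $B(x_i,\tau)$ and $B(\hat x,\hat\tau)$ then contain the same foreign points, in the same order as seen from their centers. So the rounding error is at most $2\varepsilon$. For a flagged term it is at most $2$.

Let $\widehat\Delta$ be the sum of all rounded terms with $v$ present, minus their sum with $v$ absent. If $\|x_i-x_v\|>2h$, neither the true nor the rounded terms of $i$ depend on the presence of $v$.

Let $\chi_i$ be the indicator that the points of an $h$-net closest to $x_i$ and to $x_v$ are within $4h$ of each other. Then $\|\chi_i\|_*\lesssim n$ and
$$\mathbf 1\{\|x_i-x_v\|\le2h\}\le\chi_i\le\mathbf 1\{\|x_i-x_v\|\le6h\}.$$
Define
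$$\Theta=2\sum_i\chi_i\sum_{\text{terms of }i}\big(\varepsilon+\mathbf 1\{\text{flagged}\}\big),$$
where the inner sum covers both configurations. Claims 1 and 2 follow.

*Step 3 (flags are rare).* For a part $z$, let $S(z)$ be the union of the following sets:

- the shells $\{x:|\,\|x-x_i\|-\tau|\le4\delta\}$, for points $i$ of $z$ and the radii $\tau$ attached to their terms;
- the slabs $\{x\in B(x',2h):\operatorname{dist}(x,\Pi(x',x''))\le2\delta\}$, for points $x',x''$ of $z$ with $0<\|x'-x''\|\le2h$.

By Assumption 3, each of these has mass $O(\delta h^{s-1})=O(\varepsilon K/n)$. Call $z$ *good* if $\Lambda(z)\le C_1K$. For good $z$ and $x\in\mathcal X$,
$$\mu(S(z))\lesssim K^2\varepsilon,\qquad\mu(S(z)\cap B(x,8h))\lesssim K^3\varepsilon/n.\tag{4}$$

Let $\mathcal E$ be the event that some point of one part, within distance $8h$ of $x_v$, lies in the set $S$ of the other part. A flag at an index with $\chi_i=1$ implies $\mathcal E$. Therefore
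$$\Theta\lesssim(\Lambda(u)+\Lambda(w))(\varepsilon+\mathbf 1_{\mathcal E}).\tag{5}$$
Now let $U,V$ be independent and admissible. We bound the conditional probability, given $U$, of the two ways in which $\mathcal E$ can occur.

First, suppose $U$ is good and fix $S=S(U)$. For an index $j$ of $V$, consider $\mathrm P(X_j\in S,\ \|X_j-X_v\|\le8h)$. If $|j-v|\le K$, this is at most $\mu(S)$. Otherwise, partition $\mathcal X$ into $O(n)$ cells of diameter at most $2h$, and split according to the cell of $X_v$. The mixing coefficient at this lag is $O(n^{-20})$, so the probability is at most
$$\int_S\mu(B(x,10h))\,\mu(dx)+O(n^{-19})\lesssim\frac Kn\mu(S)+n^{-19}.$$
By (4), the sum over all $j$ is $O(K^3\varepsilon)$.

Second, put
$$q(x)=\mathrm P\big(V\text{ is good},\ \|x-X_v\|\le8h,\ x\in S(V)\big).$$
Then $\|q\|_\infty\lesssim K/n$ on $\mathcal X$, and $\int q\,d\mu\lesssim K^3\varepsilon/n$ by (4). Sum $q$ over the points of $U$, and separate the lags at most $K$ from the others:
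$$\mathrm E\Big(\sum_{i}q(X_i)\Big)^2\lesssim\Big(n\int q\,d\mu\Big)^2+nK\|q\|_\infty\int q\,d\mu+n^{-18}\lesssim K^6\varepsilon^2.$$
The last step uses $\varepsilon\ge1/n$.

Combining these bounds with (5) and Lemma 2 gives
$$\overline\Theta(U)\lesssim K^4\varepsilon+K\sum_iq(X_i)+n\,\mathbf 1\{U\text{ is not good}\}+n^{-7}.$$
Hence $\|\overline\Theta(U)\|_2\lesssim K^4\varepsilon$. Finally, $\Theta\lesssim K$ when both parts are good, and $\Theta\lesssim n$ always. So $\mathrm E\Theta^2\lesssim K\,\mathrm E\Theta+n^{-6}\lesssim K^5\varepsilon$. ∎

**Lemma 5.** *Let $U,V$ be admissible with disjoint index sets, and let $v$ be an index of $V$. If $\alpha(\sigma(U),\sigma(V))\le C_\alpha g^{-\gamma}$ with $1\le g\le n$, then*
$$\big\|\mathrm E[\Delta_v(U,V)\mid U]-\overline{\Delta_v}(U)\big\|_2\lesssim K^5g^{-\theta}.$$

*Proof.* Take $\varepsilon=(K/g)^\theta\ge1/n$. If $\varepsilon>1/10$, the left side is $O(K)=O(K\varepsilon)$ by Lemma 2, which suffices.

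Otherwise $g>K$ and $\varepsilon^{-s/2}\le(g/K)^\gamma$. With the functions of Lemma 4, the difference inside the norm is bounded in absolute value by
$$\big|\mathrm E[\widehat\Delta\mid U]-\overline{\widehat\Delta}(U)\big|+\big|\mathrm E[\Theta\mid U]-\overline\Theta(U)\big|+2\overline\Theta(U).$$
The first two terms are $O(n)$ pointwise. By Lemma 3, their means are $O(n^4K^{-\gamma})=O(n^{-16})$, so their $L^2$ norms are $O(n^{-7})$. The last term has norm $O(K^4\varepsilon)=O(K^5g^{-\theta})$. ∎

### A.3 Proof of Theorem 1

Let $Z',Z''$ be independent copies of the row $Z$, and let $\mathcal F_t=\sigma(Z_{\le t})$. Define
$$M_t=\mathrm E\big[H(Z_{\le t},Z'_{>t})\mid Z\big],\qquad A(a,b)=\mathrm E[M_b-M_a\mid\mathcal F_a].$$
The process $M$ is adapted, with $M_0=\mathrm EH(Z)$ and $M_n=H(Z)$. The configurations defining $M_a$ and $M_b$ differ only on $(a,b]$, so
$$\|M_b-M_a\|_4\lesssim K(b-a).\tag{6}$$

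*Step 1 (the drift).* We claim that
$$\|A(a,b)\|_2\lesssim K^5(b-a)^{1-\theta}.\tag{7}$$
We compare both $\mathrm E[M_b\mid\mathcal F_a]$ and $M_a$ with
$$I=\mathrm E\big[H(Z_{\le a},Z''_{(a,b]},Z'_{>b})\mid\mathcal F_a\big].$$
In each comparison we start from $(Z_{\le a},Z'_{>b})$ and insert the missing points one at a time. The order is chosen so that the points not yet inserted form the gap required by Lemma 5.

For $\mathrm E[M_b\mid\mathcal F_a]-I$, insert from right to left. At index $v$, apply Lemma 5 with
$$U=Z_{\le a},\qquad V=(Z_{[v,b]},Z'_{>b}),\qquad g=v-a.$$
For $M_a-I$, insert from left to right. At index $v$, apply Lemma 5 with
$$U=(Z_{\le a},Z'_{>b}),\qquad V=Z'_{(a,v]},\qquad g=b+1-v,$$
and then condition on $\mathcal F_a\subset\sigma(U)$. Each comparison costs $O(K^5\sum_{g\le b-a}g^{-\theta})$, which proves (7).

*Step 2 (martingale approximation).* Let $B\le n$ be a power of two. Put $L=n/B$ and $t_p=\lfloor pL\rfloor$. For $1\le p\le B$, set
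$$D_p=M_{t_p}-M_{t_{p-1}},\qquad A_p=A(t_{p-1},t_p),\qquad\widetilde D_p=D_p-A_p.$$
The $\widetilde D_p$ are martingale differences, and
$$H(Z)-\mathrm EH(Z)=\sum_p\widetilde D_p+\sum_pA_p.$$

Merge the blocks dyadically. When $(a,b]$ and $(b,c]$ are merged, the total drift decreases by
$$A(a,b)+A(b,c)-A(a,c)=A(b,c)-\mathrm E[A(b,c)\mid\mathcal F_a].$$
This variable is $\mathcal F_c$-measurable and has conditional mean zero given $\mathcal F_a$. The variables arising at one level are therefore orthogonal. After the last merge only $A(0,n)$ remains. By (7),
$$\Big\|\sum_pA_p\Big\|_2+\Big(\sum_p\|A_p\|_2^2\Big)^{1/2}\lesssim K^5\sqrt n\sum_{\ell\in\{L,2L,4L,\dots,n\}}\ell^{1/2-\theta}.\tag{8}$$

Choose $1\le L<2$. By (6), the martingale has $L^2$ norm $O(K\sqrt n)$. The right side of (8) is $O(K^5n^{\max\{1/2,1-\theta\}}\log n)$. Since $K^5=n^{100/\gamma}$, the theorem follows from (3). ∎

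### A.4 Proof of Theorem 2

Take $\gamma_0=10^5$. Then $K^5\le n^{1/1000}$. Checking the two cases in the definition of $\theta$ gives $\gamma(\theta-1/2)\ge\gamma_0/4$. Choose $B$ so that $n^{1/100}\le L<2n^{1/100}$. The right side of (8) is then
$$O\big(K^5\sqrt n\,L^{1/2-\theta}\big)=O\big(n^{1/2-150/\gamma}\big).\tag{9}$$

The main task is to show that $Q=\sum_pD_p^2$ satisfies
$$\mathrm E|Q-\mathrm EQ|\lesssim n^{1-1/200}.\tag{10}$$
Split $\{1,\dots,n\}$ into $m=\lceil n^{1/30}\rceil$ consecutive intervals $J_1,\dots,J_m$ of nearly equal length, and put $J_{m+1}=\emptyset$. Let $\mathcal G_j$ be generated by the observations in $J_1\cup\dots\cup J_j$. Define $D_p^{(j)}$ and $Q^{(j)}$ in the same way as $D_p$ and $Q$, after deleting the points of $Z$ with indices in $J_j\cup J_{j+1}$. No points of $Z'$ are deleted.

*Step 1 (the effect of deletion).* Telescoping gives
$$D_p=\sum_{v\in(t_{p-1},t_p]}\mathrm E\big[\Delta_v(Z_{\le v},Z'_{>t_p})-\Delta_v(Z_{\le t_{p-1}},Z'_{\ge v})\mid Z\big].\tag{11}$$
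The same formula holds for $D_p^{(j)}$, where the cost of a deleted point is zero.

Put $\Lambda_0=\Lambda(Z)+\Lambda(Z')$. Every cost in (11) is $O(\Lambda_0)$. Deletion changes a cost only if the inserted point lies within $2h$ of a deleted point. Over all $p$, there are $O(\Lambda_0n/m)$ such costs. Hence
$$|Q-Q^{(j)}|\lesssim L\,\mathrm E[\Lambda_0\mid Z]\cdot\frac nm\,\mathrm E[\Lambda_0^2\mid Z],$$
and Lemma 2 gives
$$\|Q-Q^{(j)}\|_2\lesssim K^3Ln/m.\tag{12}$$

*Step 2 (decoupling).* The variable $Q^{(j)}$ is a function of the observations $U$ before $J_j$ and the observations $V$ after $J_{j+1}$. Each configuration in (11) consists of points of $U$, followed by points of $V$, followed by points of $Z'$. Treat the first group as one part and the last two groups as the other.

Apply Lemma 4 to each cost with $\varepsilon=n^{-1/10}$, exchanging the parts if the inserted point belongs to $U$. Sum over $v$ and integrate out $Z'$. This gives functions $\widehat D_p,\Theta_p$ of $(U,V)$ with
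$$|D_p^{(j)}-\widehat D_p|\le\Theta_p,\qquad\|\widehat D_p\|_*+\|\Theta_p\|_*\lesssim Ln^4\varepsilon^{-s/2}.$$
Under the product of the laws of $U$ and $V$, their second moments are $O(K^2L^2)$ and $O(K^5L^2\varepsilon)$, respectively.

Put
$$\widehat Q=\sum_p\widehat D_p^2,\qquad\Theta_Q=\sum_p\big(\varepsilon^{1/2}\widehat D_p^2+2\varepsilon^{-1/2}\Theta_p^2\big).$$
Then $|Q^{(j)}-\widehat Q|\le\Theta_Q$. Both $\widehat Q$ and $\Theta_Q$ have norm $O(n^{10+s/10})$. Under the product law, $\Theta_Q$ has mean $O(K^5Ln^{1-1/20})$.

Since $\alpha(\mathcal G_j,\sigma(V))\lesssim n^{-\gamma/2}\le n^{-10-s/10}$, Lemma 3 applied to $\widehat Q$ and $\Theta_Q$ yields
$$\big\|\mathrm E[Q^{(j)}\mid\mathcal G_j]-\overline{Q^{(j)}}(U)\big\|_1\lesssim K^5Ln^{1-1/20}.\tag{13}$$

*Step 3 (concentration).* Write $P_j=\mathrm E[\,\cdot\mid\mathcal G_j]-\mathrm E[\,\cdot\mid\mathcal G_{j-1}]$. Then
$$Q-\mathrm EQ=\sum_jP_j(Q-Q^{(j)})+\sum_jP_jQ^{(j)}.$$
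The terms of the first sum are orthogonal, and (12) bounds each of them. Since $U$ is $\mathcal G_{j-1}$-measurable, $\|P_jQ^{(j)}\|_1$ is at most twice the left side of (13). Therefore
$$\mathrm E|Q-\mathrm EQ|\lesssim K^5Ln\,\big(m^{-1/2}+mn^{-1/20}\big)\lesssim n^{1+1/1000+1/100-1/60}.$$
This proves (10).

*Step 4 (conclusion).* McLeish's theorem [22, Theorem 2.3] states that the row sums of a martingale difference array converge to $\mathcal N(0,1)$ if the largest absolute difference tends to zero in $L^2$ and the sum of squares tends to one in probability.

Suppose that $v_n=\operatorname{Var}(H_n)\ge n^{1-100/\gamma}$. By (3), (8), and (9),
$$\Big\|H_n-\mathrm EH_n-\sum_p\widetilde D_p\Big\|_2=o(\sqrt{v_n}),\qquad\sum_p\mathrm EA_p^2=o(v_n).$$
It follows that $\mathrm EQ=\sum_p\mathrm E\widetilde D_p^2+\sum_p\mathrm EA_p^2\sim v_n$. By (10), $Q/v_n\to1$ in probability, and hence $\sum_p\widetilde D_p^2/v_n\to1$ in probability. By (6), $\mathrm E\max_p\widetilde D_p^4\lesssim nK^4L^3=o(v_n^2)$. McLeish's theorem gives the first assertion.

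Along any subsequence with $v_n<n^{1-100/\gamma}$, both $(H_n-\mathrm EH_n)/\sqrt n$ and $\mathcal N(0,v_n/n)$ converge to zero. This gives the second assertion. ∎

### A.5 Proof of Theorem 3

We slightly perturb the positions of pairs of points that are close in space and far apart in time. A slowly varying random switch turns the perturbation on and off.

*Step 1 (the perturbation).* In the model cell $[-5,5]^d$, let $I_1$ and $I_2$ be the boxes of side $1/(10d)$ centered at $0$ and $e_1$. Give each its uniform probability law. Choose smooth functions $0\le\chi_1,\chi_2\le1$, supported in the interiors of these boxes and positive at their centers. For small $\varepsilon$, put
$$\Phi(x,y)=1-\|x-y\|^2,\qquad\psi^\circ(x,y)=\frac14\chi_1(x)\chi_2(y)\int_1^2\sin\frac{\omega\Phi(x,y)}{\varepsilon}\,d\omega.$$
Let $\psi_\varepsilon$ be $\psi^\circ$ centered in each variable. Then $|\psi_\varepsilon|\le1$, so $1+\psi_\varepsilon$ is a probability density on $I_1\times I_2$ with uniform marginals.

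On $I_1\times I_2$, both $|\partial_{x_1}\Phi|$ and $|\partial_{y_1}\Phi|$ exceed $1$. Two integrations by parts therefore show that the centering terms are uniformly $O(\varepsilon^2)$. We need three properties, with constants depending only on $d$.

**(P1)** *The operator with kernel $\psi_\varepsilon$ has $L^2$ norm $O(\varepsilon^{(d+1)/2})$.*

Centering and multiplication by the cutoffs are contractions. It is thus enough to bound convolution with $\int_1^2e^{\mathrm i\omega(1-\|z\|^2)/\varepsilon}d\omega$. By the Fresnel integral, its Fourier multiplier has modulus
$$(\pi\varepsilon)^{d/2}\Big|\int_1^2\omega^{-d/2}e^{\mathrm i(\omega+a/\omega)/\varepsilon}\,d\omega\Big|,\qquad a=\varepsilon^2\|\xi\|^2/4.$$
If $a\le1/2$, the derivative of $\omega+a/\omega$ is monotone and at least $1/2$. If $a>1/2$, its second derivative is at least $1/8$. In both cases van der Corput's lemma bounds the integral by $O(\sqrt\varepsilon)$.

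**(P2)** *For some $c_0>0$, $\int\psi_\varepsilon\,\mathbf 1\{\|x-y\|\le1\}=c_0\varepsilon+O(\varepsilon^2)$.*

Under the weight $\chi_1\chi_2/4$, the function $\Phi$ has a smooth, compactly supported density $q$ with $q(0)>0$. Integration by parts gives $\int_0^\infty\sin(\omega u/\varepsilon)q(u)\,du=\varepsilon q(0)/\omega+O(\varepsilon^2)$. Now integrate over $\omega$.

**(P3)** *Suppose that, on every line parallel to $e_1$, a function $F$ on $I_2$ has supremum norm and total variation at most $V$. Then $|\int\psi_\varepsilon(x,y)F(y)\,dy|\lesssim V\varepsilon$ for every $x$.*

Indeed, the primitive of $\psi_\varepsilon$ in $y_1$ is uniformly $O(\varepsilon)$. Integrate by parts on each line.

*Step 2 (the process).* Fix a small $t>0$, and put $\lambda=(10t)^d\le1$. Choose even integers $N_j$, with $N_1$ large, such that
$$2^j+\sum_{j'<j}N_{j'}^2\le\log N_j.\tag{14}$$
Set
$$n_j=3N_j,\qquad r_j=tn_j^{-1/d},\qquad\varepsilon_j=N_j^{-2\gamma/(d+1)}.$$
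In the slab $(2^{-j},2^{1-j})\times[0,1]^{d-1}$, place $m_j\asymp2^{-j}n_j$ disjoint copies of the model cell, scaled by $r_j$. These are the cells of level $j$. Each has volume $\lambda/n_j$ and contains two boxes.

Let $(W_i)_{i\in\mathbb Z}$ be independent and uniform on $[0,1]^d$. The *label* of $i$ is the box containing $W_i$, or the complement of all boxes. Call $(i,i')$ a *pair of level $j$* if:

- $N_j\le i'-i\le2N_j$;
- $W_i$ is in the first box, and $W_{i'}$ in the second box, of one cell of level $j$;
- neither of these two boxes is visited strictly between $i$ and $i'$.

Different pairs are disjoint. Whether $(i,i')$ is a pair depends only on the labels in $[i,i']$.

Independently of $W$, for every level $j$ and every integer time, toss a coin with success probability $1/N_j$. Set the switch $b_{j,i}$ to $1$ if level $j$ has a success in $(i-N_j,i]$, and to $0$ otherwise.

Put $X_i=W_i$ unless $i$ is the second member of a pair. For a pair $(i,i')$ of level $j$, draw $X_{i'}$ in its box with density $1+b_{j,i}\psi_{\varepsilon_j}(X_i,\cdot)$, in the coordinates of the model cell. Use for this an independent seed attached to time $i'$.

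The sequence $(X_i)$ is strictly stationary. Let $\mathcal G$ be generated by all labels and switches. Given $\mathcal G$, the pairs and the unpaired points are independent, and each point is uniform on its label. A pair has density $1+b_{j,i}\psi_{\varepsilon_j}\le2$ relative to the product law. Hence $X_i$ is uniform, and all two-point densities are at most $2$.

*Step 3 (mixing).* Let $F$ and $G$ be centered square-integrable functions of $(X_i)_{i\le0}$ and $(X_i)_{i\ge m}$, where $m\ge1$. The variable $\mathrm E[F\mid\mathcal G]$ depends only on labels at times $\le0$ and on switches $b_{j,i}$ with $i\le-N_j$. The variable $\mathrm E[G\mid\mathcal G]$ depends only on labels and switches at times $\ge m$. These involve disjoint sets of independent inputs, so the two conditional means are independent.

The maximal correlation across a family of independent pairs is the supremum of the individual maximal correlations [9, Theorem 5.1]. Only levels with $2N_j\ge m$ have pairs that span the gap. By (P1),
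$$|\operatorname{Cov}(F,G)|=|\mathrm E\operatorname{Cov}(F,G\mid\mathcal G)|\lesssim\sup_{j:\,2N_j\ge m}\varepsilon_j^{(d+1)/2}\,\|F\|_2\|G\|_2\lesssim m^{-\gamma}\|F\|_2\|G\|_2.$$
Thus $\rho_m=O(m^{-\gamma})$.

*Step 4 (conditional variance).* Fix $n=n_j$, and write $b=(b_{j,i})_{1\le i\le n}$. Ignoring all pairs not contained in $[1,n]$ does not change the conditional law of $X_1,\dots,X_n$ given $b$. No pair of level above $j$ then remains.

Moving one point changes $T_n$ by $O(1)$, because points with $R_{i,1}>r_j$ are $r_j$-separated. Changing $W_i$ or its seed moves at most three points: $X_i$, and the next visit to the boxes of its old cell and of its new cell. Changing one coin of level $j'<j$ moves at most $N_{j'}$ points. The Efron–Stein inequality and (14) give
$$\operatorname{Var}(T_n\mid b)\lesssim n\Big(1+\sum_{j'<j}N_{j'}^2\Big)\lesssim n\log n.\tag{15}$$

*Step 5 (conditional mean).* Put $S(b)=\mathrm E[T_n\mid b]-\mathrm E[T_n\mid b\equiv0]$. Points farther than $r_j$ from all boxes of level $j$ contribute nothing to $S(b)$. For any other point, the event $R_{i,1}\le r_j$ is determined within its cell. So $S(b)$ is a sum of contributions from the $m_j$ cells.

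Fix one cell, and condition on the labels and on the points outside the boxes. Let $\nu\sim\mathrm{Bin}(n,\lambda/n)$ be the number of observations in the cell.

- If the cell contains no pair, it contributes zero.
- If $\nu=2$ and the two points form a pair $(i,i')$, it contributes $2b_{j,i}(c_0\varepsilon_j+O(\varepsilon_j^2))$, by (P2). This case has probability at least $c\lambda^2$, since there are at least $N_j^2$ choices of $(i,i')$.
- In all cases it contributes $O(\nu^2\varepsilon_j)$. To see this, turn on the pairs one at a time. As the second point of a pair moves along a line, the cell's count has supremum norm and total variation $O(\nu)$, so (P3) applies.

We have $\mathrm E[\nu^2;\nu\ge3]\le C\lambda^3$, and $c,C$ depend only on $d$. Fix $t$ so small that the second case dominates the cells with $\nu\ge3$. With $a_j=m_j\varepsilon_j$, we obtain, for large $j$,
$$\sup_b|S(b)|\lesssim a_j,\qquad S(b\equiv1)\gtrsim a_j,\qquad S(b\equiv0)=0.\tag{16}$$

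*Step 6 (conclusion).* Divide $(-N_j,3N_j]$ into eight equal intervals. If none contains a success of level $j$, then $b\equiv0$. If each contains one, then $b\equiv1$. Both events have probability bounded away from zero. By (16), $\operatorname{Var}(S(b))\asymp a_j^2$.

By (14), $a_j\gtrsim n^{1-2\gamma/(d+1)}/\log n$. This exponent exceeds $1/2$, so (15) is $o(a_j^2)$. Therefore
$$T_n-\mathrm ET_n=S(b)-\mathrm ES(b)+o_{L^2}(a_j),\qquad\operatorname{Var}(T_n)\asymp a_j^2.$$
After standardization, $T_n$ is a uniformly bounded variable plus a term that tends to zero in $L^2$. Both assertions follow. ∎

### A.6 Proof of Theorem 4

The uniform law on $[0,1]^d$ satisfies Assumptions 2 and 3 with $s=d$, so Theorem 2 gives the upper bound.

For the lower bound, take $T_n$ from Theorem 3, which is an NN statistic. Suppose $T_n/\sqrt n$ were asymptotically Gaussian. Along the subsequence, divide it by its standard deviation, which tends to infinity. This does not increase Lévy distances. Every limit law of the standardized statistic would then be Gaussian or degenerate, contrary to Theorem 3. ∎

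### A.7 Proof of Corollary 1

*Part 1.* With probability $1-O(1/n)$, all interpoint distances exceed $n^{-3/c}$. On this event we may clip the argument of the logarithm to $[n^{-3/c},\operatorname{diam}\mathcal X]$. The clipped sum, divided by a constant multiple of $\log n$, is an NN statistic.

Along subsequences where its variance is at least $n^{1-100/\gamma}$, Theorem 2 applies. Along the others, its fluctuations remain $o_{\mathrm P}(\sqrt n)$ after multiplication by $\log n$.

*Part 2.* Since $\xi_n$ depends on the $Y_i$ only through their ranks, we may take $Y_1$ uniform. Put $V_i=\min\{Y_i,Y_{N_1(i)}\}$. Let $\nu_n$ be the empirical law of the $V_i$, and let $\bar\nu_n=\mathrm E\nu_n$.

Among distinct points of $\mathbb R^d$, each is the nearest neighbor of a bounded number of others [6]. Hence $\bar\nu_n$ has a density bounded uniformly in $n$. With $G_n(u)=\sqrt n(F_n(u)-u)$,
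$$\sum_iF_n(V_i)=\sum_i\big(V_i+\bar\nu_n([Y_i,1])\big)-n\int u\,d\bar\nu_n+\sqrt n\int G_n\,d(\nu_n-\bar\nu_n).$$
The first sum on the right is a constant multiple of an NN statistic, and the second term is deterministic. It remains to show that the last term is $o_{\mathrm P}(\sqrt n)$.

For stationary uniform variables with $\alpha_m=O(m^{-\gamma})$ and $\gamma>1$, the process $G_n$ converges weakly to a Gaussian process with continuous paths [25, Theorem 7.2]. So replacing $G_n$ by its linear interpolant on a grid with $p=\lceil n^{1/10}\rceil$ cells costs $o_{\mathrm P}(\sqrt n)$.

The interpolant is a combination of $p+1$ hat functions $\varphi$, each $p$-Lipschitz, with coefficients that are uniformly $O_{\mathrm P}(1)$. Theorem 1 gives $\|n\int\varphi\,d(\nu_n-\bar\nu_n)\|_2\lesssim p\,n^{0.51}$. The interpolant therefore contributes $O_{\mathrm P}(p^2n^{0.01})=o_{\mathrm P}(\sqrt n)$. Theorem 2 completes the proof. ∎
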